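\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\cc}{\mathsf{c}}

\title{Block-encoding piecewise monotone matrices using hierarchical splitting: square-root cost in the number of pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Kiani and Lloyd used a hierarchical splitting to block-encode dense kernel matrices with a prescribed decay. We ask which property of a matrix makes such a splitting possible, and show that it is enough for the rows and columns to oscillate rarely. Suppose that every row and column of a real $N\times N$ matrix $A$ consists of at most $s$ monotone pieces, that oracles return the entries and the endpoints of the pieces, and that a bound $\alpha\geq\|A\|$ is known. We block-encode $A$ with normalization $12\alpha$ and error $\eps\alpha$ using $O(\sqrt{s}\,\polylog(N/\eps))$ queries, and $\Omega(\sqrt s)$ queries are necessary. No decay, smoothness, positivity or low-rank structure is assumed. Up to polylogarithmic factors, the optimal bound for sparse matrices therefore survives when the number of nonzero entries is replaced by the number of monotone pieces. We apply this to rational kernels on arbitrary sorted nodes of the line and to power-law kernels on arbitrary sorted point sets of fixed dimension. We also consider the magnitude-based splitting of Nguyen, Kiani and Lloyd for nonnegative matrices with logarithmically many magnitude levels. Without their balance hypothesis, its oracles allow a block-encoding with normalization $O(\alpha)$ at a worst-case cost of $\widetilde\Theta(N^{1/4})$ queries.
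\end{abstract}

\section{Introduction}

Quantum computers can prepare the solution of a well-conditioned linear system in time polylogarithmic in its dimension $N$, provided that the matrix can be placed inside a small unitary circuit without being scaled down too much \cite{HHL,GSLW}. For sparse matrices, the cost of such a block-encoding is now understood. Following \cite{BC,Low}, recent work \cite{BHK,BRSL,LW} shows that $\Theta(\sqrt d)$ queries are necessary and sufficient to encode a $d$-sparse matrix, to constant error, at the scale of a known bound on its operator norm. For a dense matrix this is $\sqrt N$ queries, which is exponential in the number of qubits.

Dense matrices have therefore been treated one structure at a time (see Appendix~\ref{app:prior}). Nguyen, Kiani and Lloyd \cite{NKL} considered kernels such as $|x-y|^{-p}$. They split the matrix into $\log N$ levels according to the distance from the diagonal, and weighted each level by the known size of its entries. When the singularity is moved off the diagonal, they redraw the splitting accordingly. For a general matrix they group the entries by magnitude \cite[Proposition 4.5]{NKL}. This requires nonnegative entries, and it loses a factor $1/\gamma$, where $\gamma$ measures how evenly each magnitude is shared among the columns. The balance $\gamma$ can be zero even for very simple matrices.

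Besides decay and smoothness, the power law and its shifted variants have a more elementary property in common: each row and each column changes direction only a few times. So do sparse matrices, Cauchy matrices with sorted nodes, and kernels given by rational functions of low degree. Does this property alone give an efficient block-encoding? The peaks may then move arbitrarily from one row to the next, the profiles around them are unknown, and the norm may be small only because of cancellation.

We show that it does. If every row and column has at most $s$ monotone pieces, the pieces can be located, and a bound $\alpha\geq\|A\|$ is given, then $O(\sqrt s\,\polylog(N/\eps))$ queries give a block-encoding with normalization $12\alpha$ and error $\eps\alpha$ (Theorem~\ref{thm:main}). This is optimal up to the polylogarithmic factor. To our knowledge, the best earlier bound covering the whole class was $O(\sqrt N)$, even for constant $s$ (see Table~\ref{tab:compare}). The same method determines the cost of dropping the balance hypothesis from \cite[Proposition 4.5]{NKL}. It is $N^{1/4}$ queries, up to logarithmic factors (Theorem~\ref{thm:quarter} and Proposition~\ref{prop:lower}).

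The construction has three ingredients. First, we center a separate hierarchical splitting at every peak of every row and column, with weights that ignore the values of the entries. Monotonicity lets us bound the second moments of these splittings by the operator norm. Second, we convert such moment bounds into a block-encoding with a weighted version of the enlarged linear system of Bravo-Prieto, Harrow and Kothari \cite{BHK}. This conversion is expensive where a wide piece of a row crosses a wide piece of a column. The third ingredient handles those entries by letting each column borrow the splittings of a few randomly chosen nearby columns.

Section~\ref{sec:background} defines the matrices and proves the moment bound, and Section~\ref{sec:arith} states the conversion lemma. The block-encodings are constructed in Section~\ref{sec:main}. Section~\ref{sec:apps} gives applications and explains why the assumptions are needed.

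\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c|c}
\textbf{Result} & $s$-monotone & Nonnegative & Input model\\
\hline\hline
Standard sparse encoding \cite{GSLW} & $N$ & $N$ & Entries\\
\hline
Frobenius encoding \cite{KP} & $\sqrt N$ & $\sqrt N$ & QRAM data structure\\
\hline
Root-sparsity encoding \cite{BHK,BRSL,LW} & $\sqrt N$ & $\sqrt N$ & Entries\\
\hline
Hierarchical splitting \cite{NKL} & $1$ (specific kernels) & $1/\gamma$ & Entries, level lists\\
\hline
This paper & $\sqrt s$ & $N^{1/4}$ & Entries, pieces or level lists
\end{tabular}
\caption{Cost of block-encoding a dense $N\times N$ matrix with $\|A\|\leq\alpha$, measured as the number of queries times the normalization factor, divided by $\alpha$. Factors $\polylog(N/\eps)$ are suppressed. The column ``Nonnegative'' refers to the setting of Section~\ref{sec:magnitude} with $O(\log N)$ levels, and only this column uses level lists. Both bounds in the last row are tight in their input models.}
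\label{tab:compare}
\end{table}

\section{Piecewise monotone matrices and hierarchical splitting}\label{sec:background}

Throughout, $N\geq2$ is a power of two, $[N]=\{0,\dots,N-1\}$, logarithms are binary, $L=1+\log N$, and $0<\eps\leq 1/2$. We write $\|\cdot\|$ for the Euclidean and operator norms. A \emph{line} of a matrix is a row or a column.

\subsection{Splitting a line around its peaks}

\begin{definition}[$s$-monotone matrix]\label{def:mono}
A \emph{piece} of a real vector is an interval of indices with a marked endpoint, its \emph{peak}, such that the entries on the interval are all $\geq0$ or all $\leq 0$, and their absolute values do not increase with the distance from the peak. A matrix $W\in\mathbb R^{N\times N}$ is \emph{$s$-monotone} if each line has cut points $0=c_0\leq c_1\leq\dots\leq c_s=N$ for which every nonempty interval $[c_{t-1},c_t)$ is a piece. Given a line and an index $t$, the \emph{piece oracle} $\mathcal O_P$ returns $c_t$ and a bit saying which end of the $t$-th piece is its peak.
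\end{definition}

Singletons are pieces, so we always take $s\leq N$. The sign condition is a convenience. A monotone sequence splits into at most two pieces at its sign change, which binary search finds with $O(\log N)$ entry queries.

The kernel $|x-y|^{-p}$ with any diagonal is $3$-monotone, and so are its shifts. The binomial kernel $\binom xy\theta^y(1-\theta)^{x-y}$ is $2$-monotone. A real $d$-sparse matrix is $(2d+1)$-monotone, and its piece oracle is the usual location oracle with sorted lists. In particular, the off-diagonal blocks of an $s$-monotone matrix need not have low rank.

Seen from one row, the splitting of \cite{NKL} groups the columns into intervals whose lengths double with the distance from the diagonal. We do the same around each peak and give every level the same total weight. Let
\begin{equation}
h(j)=\frac{1}{L\,2^{\lfloor\log j\rfloor}},\qquad 1\leq j<2N.
\label{eq:h}
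\end{equation}
This is a probability distribution, and $h(j)\geq 1/(Lj)$. The state $\sum_j\sqrt{h(j)}\ket j$ is prepared from a uniform superposition over the $L$ levels by controlled Hadamard gates.

\begin{definition}[Widths and windows]\label{def:width}
Let $y^*$ be the peak of the piece of row $x$ that contains $y$. The \emph{row width} $u_{xy}$ is the largest power of two that is at most $|y-y^*|+1$. The \emph{direction} $\sigma_{xy}$ is $+1$ if $y^*>y$ and $-1$ otherwise. The \emph{window} of $(x,y)$ is
\begin{equation*}
J_{xy}=\{\,y+\sigma_{xy}\delta : 0\leq\delta<u_{xy}\,\}.
\end{equation*}
The \emph{column width} $v_{xy}$ is defined in the same way from the piece of column $y$ that contains $x$.
\end{definition}

The window lies between $y$ and the peak. Hence the entries $W_{xy'}$ with $y'\in J_{xy}$ share a sign, and
\begin{equation}
|W_{xy'}|\geq|W_{xy}|\qquad\text{for all }y'\in J_{xy}.
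\label{eq:window}
\end{equation}

\subsection{Bounding the widths by the operator norm}

Every column of a matrix $W$ has Euclidean norm at most $\|W\|$. For a piecewise monotone matrix, nearly the same bound holds when each entry is counted as many times as its row width. The proof tests $W$ on indicators of intervals, as is customary for weighted Hardy inequalities \cite{Muck}.

\begin{lemma}[Width inequality]\label{lem:width}
If $W$ is $s$-monotone, then
\begin{equation*}
\max_y\sum_{x}u_{xy}W_{xy}^2\leq 2L\|W\|^2,\qquad \max_x\sum_{y}v_{xy}W_{xy}^2\leq 2L\|W\|^2 .
\end{equation*}
\end{lemma}

\begin{proof}
Fix $y$ and divide the rows into at most $2L$ groups according to the pair $(u_{xy},\sigma_{xy})$. All rows in a group $R$ have the same window $J$, of some length $u$. Let $\mathbf 1_J$ be its indicator vector. By \eqref{eq:window} and the common sign, $|(W\mathbf 1_J)_x|\geq u|W_{xy}|$ for $x\in R$. Therefore
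\begin{equation*}
u^2\sum_{x\in R}W_{xy}^2\leq\|W\mathbf 1_J\|^2\leq u\|W\|^2 .
\end{equation*}
Divide by $u$ and sum over the groups. The second inequality is the first one applied to the transpose.
\end{proof}

\section{Block-encoding arithmetic with weights}\label{sec:arith}

A unitary $U$ is a $(\beta,a,\eta)$-\emph{block-encoding} of $A$ if
\begin{equation*}
\big\|A-\beta(\bra{0^a}\otimes I)U(\ket{0^a}\otimes I)\big\|\leq\eta .
\end{equation*}
We call $\beta$ the normalization and $\eta$ the error. In the terminology of \cite{NKL}, the encoding is \emph{optimal} if $\beta=\Theta(\|A\|)$. The entry oracle $\mathcal O_A$ returns an exact $b$-bit description of $A_{xy}$, whose real and imaginary parts are rational numbers. All oracles add their answer bitwise into an output register. As in \cite{BHK}, a bound $\alpha\geq\|A\|$ is part of the input. We assume that it also has at most $b$ bits.

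A sparse block-encoding reaches the entries of a line through $d$ slots of equal weight. We need slots of unequal weight.

\begin{definition}[Port system]\label{def:ports}
Let $\pi_\rr$ and $\pi_\cc$ be known probability distributions on a finite set of labels. For every label $\lambda$, row $x$ has a \emph{port} $(\rr,x,\lambda)$ of weight $\pi_\rr(\lambda)$, and column $y$ has a port $(\cc,y,\lambda)$ of weight $\pi_\cc(\lambda)$. A \emph{port system} for $A$ consists of a set $E\subseteq[N]^2$ containing the support of $A$, and an assignment to each $(x,y)\in E$ of one port of row $x$ and one port of column $y$. No port is assigned twice. The two ports are called \emph{partners}, and their weights are denoted $p_{xy}>0$ and $q_{xy}>0$. Given a port, a \emph{port query} either reports that it is unassigned or returns its partner and $A_{xy}$.
\end{definition}

\begin{lemma}[Block-encoding from a port system, weighted form of the construction in \cite{BHK}]\label{lem:ports}
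Let $A\in\mathbb C^{N\times N}$ with $\|A\|\leq\alpha$, and let $M\geq1$ be known. Suppose that a port system satisfies
\begin{equation}
\max_y\sum_x\frac{|A_{xy}|^2}{p_{xy}}\leq M^2\alpha^2,\qquad
\max_x\sum_y\frac{|A_{xy}|^2}{q_{xy}}\leq M^2\alpha^2,
\label{eq:moments}
\end{equation}
and
\begin{equation}
\max_{x,y}\frac{|A_{xy}|}{\sqrt{p_{xy}q_{xy}}}\leq M^2\alpha ,
\label{eq:max}
\end{equation}
where $(x,y)$ ranges over $E$. Then $A$ has a block-encoding with normalization $12\alpha$ and error $\eps\alpha$ that uses $O(M\log(M/\eps))$ port queries.

Each query is accompanied by $O(1)$ preparations of the states $\sum_\lambda\sqrt{\pi_\rr(\lambda)}\ket\lambda$ and $\sum_\lambda\sqrt{\pi_\cc(\lambda)}\ket\lambda$ or their inverses, and $O(1)$ register swaps, reflections and controlled rotations, all to precision $\poly(\eps/M)$. The circuit depends on $A$ and on the assignment only through port queries.
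\end{lemma}

The proof is in Appendix~\ref{app:ports}. The sparse case is $p_{xy}=q_{xy}=1/d$ and $M=\sqrt d$. Note that \eqref{eq:moments} pairs a sum down a \emph{column} with the weights of the \emph{rows}, and conversely. This is the pairing that appears in Lemma~\ref{lem:width}.

\section{Block-encoding of piecewise monotone matrices via hierarchical splitting}\label{sec:main}

We allow the matrix to be only dominated by a piecewise monotone one. Let $W$ be $s$-monotone, let $A\in\mathbb C^{N\times N}$ satisfy $|A_{xy}|\leq|W_{xy}|$ for all $x,y$, and let $\alpha\geq\max\{\|A\|,\|W\|\}$. The main case is $A=W$. We take $E=[N]^2$.

\subsection{Ports from the splitting}\label{sec:rowports}

Give the label $(t,j)$, where $1\leq t\leq s$ and $1\leq j<2N$, the weight $h(j)/s$. In any line, this label \emph{points to} the $j$-th index of the $t$-th piece, counted from its peak, if there is such an index. Exactly one label points to each index. We use these labels for the row ports, and assign to $(x,y)$ the label that points to $y$ in row $x$. Then
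\begin{equation}
p_{xy}=\frac1{sL\,u_{xy}},\qquad\text{and so}\qquad
\sum_x\frac{|A_{xy}|^2}{p_{xy}}\leq sL\sum_xu_{xy}W_{xy}^2\leq 2sL^2\alpha^2
\label{eq:p}
\end{equation}
by Lemma~\ref{lem:width}.

Treating the columns in the same way would give both bounds in \eqref{eq:moments} with $M=\sqrt{2s}\,L$. It would not give \eqref{eq:max}. Suppose that $W$ equals $N^{-1/2}$ on its last row and last column and vanishes elsewhere, and that each of these two lines is presented as one piece with peak $0$. Then $\|W\|\leq2$. At the corner both widths equal $N$, so the ratio in \eqref{eq:max} is $sL\sqrt N$.

In this example the last row is hard to find from the last column, but it is a peak of every other column. We now show that a similar remedy is always available.

\subsection{Borrowing the splittings of nearby columns}\label{sec:borrow}

Let $m=\lceil\log(26N^2/\eps)\rceil$ and fix a \emph{seed} $\omega=(\omega_1,\dots,\omega_m)\in[N]^m$. Column $y$ receives two kinds of ports.
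\begin{itemize}
\item Its \emph{own} port $(t,j)$ has weight $h(j)/(2s)$. It points to the row that the label $(t,j)$ points to in column $y$.
\item Its \emph{borrowed} port $(\ell,\sigma,i,t,j)$, where $0\leq\ell<L$, $\sigma=\pm1$ and $1\leq i\leq m$, has weight $h(j)/(4Lms)$. It points to the row that the label $(t,j)$ points to in column $y+\sigma(\omega_i\bmod2^\ell)$, if this column and this row exist.
\end{itemize}
Each kind has total weight $1/2$, and the weights do not depend on $y$ or $\omega$.

For an entry $(x,y)$, define the \emph{helper columns}
\begin{equation*}
y_i=y+\sigma_{xy}\,(\omega_i\bmod u_{xy})\in J_{xy},\qquad 1\leq i\leq m .
\end{equation*}
One own port of column $y$ points to $x$. For each $i$, so does one borrowed port with $\ell=\log u_{xy}$ and $\sigma=\sigma_{xy}$. Assign to $(x,y)$ the heaviest of these $m+1$ ports, breaking ties in a fixed order. A port points to at most one row, so no port is assigned twice. For every seed we thus obtain a port system, with
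\begin{equation}
q_{xy}=\max\left\{\frac1{2sL\,v_{xy}},\ \max_{1\leq i\leq m}\frac1{4sL^2m\,v_{xy_i}}\right\}.
\label{eq:q}
\end{equation}
The first term and Lemma~\ref{lem:width} give $\sum_y|A_{xy}|^2/q_{xy}\leq4sL^2\alpha^2$. Together with \eqref{eq:p}, this shows that \eqref{eq:moments} holds for every seed, with
\begin{equation}
M=2\sqrt s\,L\,m^{1/4}.
\label{eq:M}
\end{equation}

\begin{lemma}[Most seeds are good]\label{lem:seeds}
With $M$ as in \eqref{eq:M}, condition \eqref{eq:max} fails for at most a fraction $\eps/26$ of the seeds.
\end{lemma}

\begin{proof}
Fix $(x,y)$ and choose $\omega$ uniformly. Since $u_{xy}$ divides $N$, the helpers $y_1,\dots,y_m$ are independent and uniform in $J_{xy}$. By \eqref{eq:window} and the second inequality of Lemma~\ref{lem:width},
\begin{equation*}
\mathbb E\big[W_{xy}^2\,u_{xy}\,v_{xy_i}\big]
=\sum_{y'\in J_{xy}}W_{xy}^2\,v_{xy'}
\leq\sum_{y'\in J_{xy}}W_{xy'}^2\,v_{xy'}\leq2L\alpha^2 .
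\end{equation*}
By Markov's inequality, each helper satisfies $W_{xy}^2u_{xy}v_{xy_i}\leq4L\alpha^2$ with probability at least $1/2$. If some helper does, then \eqref{eq:p} and \eqref{eq:q} give
\begin{equation*}
\frac{|A_{xy}|^2}{p_{xy}q_{xy}}\leq 4s^2L^3m\;W_{xy}^2\,u_{xy}\,v_{xy_i}\leq16s^2L^4m\,\alpha^2=M^4\alpha^2 .
\end{equation*}
So the condition fails at $(x,y)$ with probability at most $2^{-m}$. A union bound over the $N^2$ entries completes the proof.
\end{proof}

It remains to implement the port query and to remove the seed. Given a port, $O(1)$ calls to $\mathcal O_P$ determine the entry $(x,y)$ that it points to, if any. A binary search over the cut points of row $x$ gives the row port of $(x,y)$, together with $u_{xy}$ and $\sigma_{xy}$. Binary searches in the columns $y,y_1,\dots,y_m$ then give its column port. The given port is assigned exactly when it is one of these two, and in that case the other is its partner. After uncomputing, a port query costs $O(m\log 2s)$ calls to $\mathcal O_P$ and $O(1)$ calls to $\mathcal O_A$. The entries of $W$ are never queried.

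Let $U_\omega$ be the circuit of Lemma~\ref{lem:ports} for the seed $\omega$ and accuracy $\eps/2$, and let $A_\omega$ be $12\alpha$ times its top left block. For a good seed, $\|A_\omega-A\|\leq\eps\alpha/2$. For a bad seed, $U_\omega$ is still unitary, so $\|A_\omega-A\|\leq13\alpha$. Place the seed in $m\log N$ further ancilla qubits, apply Hadamard gates to them, run the circuit with the port queries reading the seed from this register, and apply the Hadamard gates again. The encoded matrix is the average of $A_\omega$ over all seeds. Its distance from $A$ is at most $\eps\alpha/2+13\alpha\cdot\eps/26=\eps\alpha$. The number of port queries is $O(M\log(M/\eps))=O(\sqrt s\log^{9/4}(N/\eps))$. We have proved the following theorem.

\begin{theorem}[Block-encoding of piecewise monotone matrices]\label{thm:main}
Let $W\in\mathbb R^{N\times N}$ be $s$-monotone with piece oracle $\mathcal O_P$. Let $A\in\mathbb C^{N\times N}$ have entry oracle $\mathcal O_A$ and satisfy $|A_{xy}|\leq|W_{xy}|$ for all $x,y$, and let $\alpha\geq\max\{\|A\|,\|W\|\}$ be given. Then one can construct a $(12\alpha,\poly(b,\log\frac N\eps),\eps\alpha)$-block-encoding of $A$ with
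\begin{equation*}
O\!\left(\sqrt s\,\log^3\tfrac N\eps\right)\text{ queries to }\mathcal O_A,\qquad
O\!\left(\sqrt s\,\log^5\tfrac N\eps\right)\text{ queries to }\mathcal O_P,
\end{equation*}
and $\sqrt s\,\poly(b,\log\frac N\eps)$ additional one- and two-qubit gates. In particular, this holds for $A=W$ and any given $\alpha\geq\|W\|$.
\end{theorem}

\begin{remark}
If the real and imaginary parts of $A$ are both $s$-monotone, we encode them separately and add the results. Each part has norm at most $\|A\|$, so the normalization is $24\alpha$ for any given $\alpha\geq\|A\|$.
\end{remark}

\subsection{Splitting by magnitude without balance}\label{sec:magnitude}

The generalized splitting of \cite[Proposition 4.5]{NKL} makes no use of an order on the indices. Let $A$ be real symmetric, with entries in $\{0\}\cup(2^{-K},1]$. For $0\leq\ell<K$, the $\ell$-th \emph{level list} of a line contains, in some fixed order, the positions whose entries lie in $(2^{-\ell-1},2^{-\ell}]$. A \emph{pointer oracle} returns the $k$-th position of a given list, or reports that there is none. It also provides the inverse map, from a nonzero position to its pair $(\ell,k)$. For $K=1$ this includes graphs given by adjacency lists.

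In \cite{NKL} it is assumed that, at each level, all lists have the same length up to a factor $\gamma$. The following bound holds without that assumption.

\begin{theorem}[Unbalanced nonnegative matrices]\label{thm:quarter}
Let $A$ be as above, with entry and pointer oracles, and let $\alpha\geq\|A\|$ be given. Then $A$ has a block-encoding with normalization $12\alpha$ and error $\eps\alpha$ that uses $O\big(N^{1/4}\sqrt{K\log N}\,\log(KN/\eps)\big)$ queries.
\end{theorem}

\begin{proof}
Give the label $(\ell,k)$, where $1\leq k<2N$, the weight $h(k)/K$. Assign to each nonzero entry its places in the lists of its row and of its column. A port query then costs $O(1)$ oracle calls.

Let $r=A\mathbf 1$ be the vector of row sums, where $\mathbf 1$ is the all-ones vector. If $(x,y)$ is the $k$-th entry in the $\ell$-th list of row $x$, then $kA_{xy}\leq k2^{-\ell}\leq2r_x$. Since $h(k)\geq1/(Lk)$, and by symmetry,
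\begin{equation*}
p_{xy}\geq\frac{A_{xy}}{2KL\,r_x},\qquad q_{xy}\geq\frac{A_{xy}}{2KL\,r_y}.
\end{equation*}
We have $r_x\leq\|A\mathbf 1\|\leq\alpha\sqrt N$ and $(Ar)_y\leq\|A^2\mathbf 1\|\leq\alpha^2\sqrt N$. Therefore
\begin{equation*}
\sum_x\frac{A_{xy}^2}{p_{xy}}\leq2KL\,(Ar)_y\leq2KL\sqrt N\alpha^2,\qquad
\frac{A_{xy}}{\sqrt{p_{xy}q_{xy}}}\leq2KL\sqrt{r_xr_y}\leq2KL\sqrt N\alpha .
\end{equation*}
The other sum in \eqref{eq:moments} is bounded symmetrically. Apply Lemma~\ref{lem:ports} with $M^2=2KL\sqrt N$.
\end{proof}

The exponents in both theorems are optimal. The proof, by reduction from unstructured search, is in Appendix~\ref{app:lower}.

\begin{prop}[Optimality]\label{prop:lower}
Suppose that, given $\alpha$, a circuit with $Q$ queries block-encodes every admissible matrix of norm at most $\alpha$ with normalization $C\alpha$ and error $\alpha/4$.
\begin{enumerate}
\item[(a)] For $s$-monotone matrices with entry and piece oracles, $2\leq s\leq N$, we have $C(Q+1)=\Omega(\sqrt s)$.
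\item[(b)] For symmetric $0/1$ matrices with entry and pointer oracles, we have $C(Q+1)=\Omega(N^{1/4})$ for some $\alpha$. This holds even if the lengths of the lists can be queried.
\end{enumerate}
\end{prop}

\section{Applications}\label{sec:apps}

\subsection{Linear systems and Hamiltonian simulation}

\begin{prop}\label{prop:qls}
Let $A$ be $s$-monotone with entry and piece oracles, and let $\alpha\geq\|A\|$ be given.
\begin{enumerate}
\item[(a)] Given $\kappa\geq\alpha\|A^{-1}\|$ and a circuit preparing $\ket{\mathbf b}$, the state proportional to $A^{-1}\ket{\mathbf b}$ can be prepared to error $\eps$, with constant success probability, using $O(\kappa\sqrt s\,\polylog(N\kappa/\eps))$ queries.
\item[(b)] If $A$ is symmetric, $t>0$ and $\tau=1+\alpha t$, then $e^{-iAt}$ can be implemented to error $\eps$ using $O(\tau\sqrt s\,\polylog(N\tau/\eps))$ queries.
\end{enumerate}
\end{prop}

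\begin{proof}
Theorem~\ref{thm:main} with accuracy $\delta$ gives an exact block-encoding of a matrix $\widetilde A$ with $\|\widetilde A-A\|\leq\delta\alpha$.

For (a), take $\delta=\eps/(8\kappa)$. Then $\|\widetilde A^{-1}\|\leq2\kappa/\alpha$ and $\|\widetilde A^{-1}\mathbf b-A^{-1}\mathbf b\|\leq\frac\eps4\|A^{-1}\mathbf b\|$, so the normalized solutions differ by at most $\eps/2$. The solver of \cite{Costa} uses the block-encoding $O(\kappa\log(1/\eps))$ times.

For (b), take $\delta=\eps/(2\tau)$ and pass to the Hermitian part of $\widetilde A$, which changes the evolution by at most $\eps/2$. Simulation uses the block-encoding $O(\tau+\log(1/\eps))$ times \cite{GSLW}.
\end{proof}

\subsection{Rational kernels on arbitrary nodes}

When the kernel is given by a formula, the piece oracle can often be computed. The next proposition includes all Cauchy matrices $1/(\xi_x-\eta_y)$ with sorted integer nodes, however the nodes cluster, and kernels that are singular along algebraic curves.

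\begin{prop}[Rational kernels]\label{prop:rational}
Let $F$ and $G$ be bivariate polynomials of degree at most $n\geq1$ with $B$-bit integer coefficients. Let $\xi_0<\dots<\xi_{N-1}$ and $\eta_0<\dots<\eta_{N-1}$ be $B$-bit integers given by oracles. Set $A_{xy}=F(\xi_x,\eta_y)/G(\xi_x,\eta_y)$, or $A_{xy}=0$ if the denominator vanishes. Given $\alpha\geq\|A\|$, one can block-encode $A$ with normalization $12\alpha$ and error $\eps\alpha$ using $\poly(n,B,\log\frac N\eps)$ gates and node queries.
\end{prop}

\begin{proof}
Fix a row and let $f=F(\xi_x,\cdot)$ and $g=G(\xi_x,\cdot)$. If either is the zero polynomial, the row vanishes. Otherwise, the nonzero polynomials among $f$, $g$ and $f'g-fg'$ have at most $4n$ real roots in total. On each open interval that these roots cut out of the line, $f/g$ is monotone and has constant sign. Making a singleton of any node that equals a root, we obtain at most $8n+1$ pieces.

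Sturm sequences and bisection locate the roots relative to the integers in time $\poly(n,B)$. Binary search over the nodes then gives the cut points, and comparing the two end values of a piece gives its peak. Columns are treated in the same way. Apply Theorem~\ref{thm:main} with $W=A$.
\end{proof}

\subsection{Power-law interactions between arbitrarily placed particles}

For non-uniform particles, \cite[Remark 4.4 and Appendix C.3]{NKL} embeds the system in a fine uniform mesh and leaves the optimality of the resulting normalization open. That normalization is the one for the fully occupied mesh. We obtain the normalization of the actual configuration.

We list the particles in \emph{Morton order}, that is, sorted by the integers formed by interleaving the bits of their coordinates, as in classical tree codes \cite{WS}. The particles in any dyadic cube then have consecutive indices.

\begin{prop}[Arbitrary particle distributions]\label{prop:particles}
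Fix a dimension $d$ and an exponent $p>0$. Let $z_0,\dots,z_{N-1}\in[2^B]^d$ be distinct points in Morton order, given by an oracle. Let $V_{xy}=\|z_x-z_y\|^{-p}$ for $x\neq y$ and $V_{xx}=0$. Let $A$ have an entry oracle and satisfy $|A_{xy}|\leq V_{xy}$. Given $\alpha\geq\|V\|$, one can block-encode $A$ with normalization $O(\alpha)$ and error $\eps\alpha$ using $\poly(b,B,\log\frac N\eps)$ gates and queries.
\end{prop}

\begin{proof}
For $x\neq y$, let $\ell_{xy}\in\{0,\dots,B\}$ be the least $\ell$ for which $\|\lfloor z_x/2^\ell\rfloor-\lfloor z_y/2^\ell\rfloor\|_\infty\leq1$. Then
\begin{equation*}
2^{\ell_{xy}-1}\leq\|z_x-z_y\|\leq\sqrt d\;2^{\ell_{xy}+1}.
\end{equation*}
Set $W_{xy}=2^{-p(\ell_{xy}-1)}$ and $W_{xx}=0$. Entrywise, $V\leq W\leq(4\sqrt d)^pV$. The operator norm is monotone on nonnegative matrices, so $\|A\|\leq\|W\|\leq(4\sqrt d)^p\alpha$.

For fixed $x$ and $\ell$, the condition defining $\ell_{xy}$ says that $z_y$ lies in one of at most $3^d$ dyadic cubes. Each cube is an interval of indices, found by binary search over the positions. The singleton $\{x\}$ is one of these intervals for $\ell=0$. Row $x$ of $W$ is constant between consecutive endpoints of all these intervals. Since $W$ is symmetric, it is $s$-monotone with $s\leq2\cdot3^d(B+1)+1$, and its piece oracle costs $\poly(B,\log N)$. Apply Theorem~\ref{thm:main}, with $\alpha$ and $\eps$ rescaled by constants.
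\end{proof}

\subsection{Notes on the assumptions}

Consider $A=\ket z\bra0$ for an unknown $z\in[N]$. This matrix is $2$-monotone, and each of its rows is a single piece with peak $0$. A block-encoding with constant normalization and error $1/4$ reveals $z$ with constant probability, which takes $\Omega(\sqrt N)$ entry queries \cite{BBBV}. So the piece oracle cannot be dropped, and it is needed for the columns as well as the rows.

The bound $\alpha$ has to be supplied. Manders and Adleman \cite{MA} proved that it is NP-complete to decide, for positive integers $a_1,a_2,a_3$ written in binary, whether $a_1i^2+a_2j=a_3$ has a solution in natural numbers. Let $n>a_3$ be the next power of two and set
\begin{equation}
w_{ij}=\frac1{1+n^2(a_1i^2+a_2j-a_3)^2},\qquad i,j\in[n].
\label{eq:MA}
\end{equation}
As an $n\times n$ matrix, $w$ has norm at least $1$ if there is a solution and at most $1/n$ otherwise. Estimating the norm in Proposition~\ref{prop:rational} is therefore NP-hard in general. The same function shows that Proposition~\ref{prop:rational} is unlikely to extend from the line to the plane.

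\begin{prop}[Rational kernels in two dimensions]
Consider matrices $A$ indexed by $[n]^2\times[n]^2$ whose entries are a ratio of two integer polynomials of degree at most $4$ in the four coordinates. Suppose that a polynomial-time algorithm, given the polynomials, $n$ in binary and any $\alpha\geq\|A\|$, outputs a circuit that block-encodes $A$ with error $\alpha/10$ and with normalization at most $\alpha$ times a polynomial in the input length. Then $\mathsf{NP}\subseteq\mathsf{BQP}$.
\end{prop}

\begin{proof}
Regard \eqref{eq:MA} as a vector indexed by $[n]^2$, and let every row of $A$ equal $w$. Then $A^\dagger$ maps the uniform state to $nw$, and $\|A\|=n\|w\|$. Suppose there is a solution. Then $1\leq\|w\|\leq n$, and the non-solutions contribute at most $n^{-2}\leq1/4$ to $\|w\|^2$.

One of the values $\alpha=n,2n,4n,\dots,n^2$ lies between $\|A\|$ and $2\|A\|$. For this value, the part of $nw$ supported on solutions has norm at least $\sqrt3\,\alpha/4$, which exceeds the error by more than $\alpha/4$. Applying the inverse circuit to the uniform state and measuring therefore yields a solution with inverse polynomial probability. Try every listed $\alpha$ polynomially many times, with a time cutoff, and accept if a measured pair solves the equation.
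\end{proof}

\section{Conclusion}

Hierarchical splitting does not need a known decay law or a known position of the singularity. When the monotone pieces of the rows and columns can be located and a norm bound is given, their number plays the role that sparsity plays in the standard theory, with the same square-root dependence. Lists sorted only by magnitude are a weaker resource, and give $\widetilde\Theta(N^{1/4})$ for nonnegative matrices with logarithmically many levels.

We have not determined the optimal logarithmic factors. On the kernels treated in \cite{NKL}, the two-query construction given there remains cheaper than ours. It would also be interesting to find a condition on kernels in several variables that extends Proposition~\ref{prop:particles} to anisotropic decay and avoids the number-theoretic obstruction above.

\appendix

\section{Prior works on block-encoding sparse and dense matrices}\label{app:prior}

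The standard encoding of a $d$-sparse matrix has normalization $d\max|A_{xy}|$ \cite{GSLW}. Berry and Childs \cite{BC} began the study of square-root scaling in $d$, and Low \cite{Low} attained it up to subpolynomial factors. These factors were removed in \cite{BHK,BRSL,LW}.

Lemma~\ref{lem:ports} follows \cite{BHK}. Three ideas in its proof are theirs: introducing one auxiliary variable per entry, rescaling each such variable separately, and inverting a matrix whose inverse contains $A$. The three norm bounds \eqref{eq:three} below also appear, for uniform weights, in the Cayley representation of \cite[Eq.~(2.4)]{BRSL}. The lemma adds only the unequal weights. What is new in this paper is the choice of weights and their analysis, chiefly Lemmas~\ref{lem:width} and~\ref{lem:seeds}.

For dense matrices, the closest work is \cite{NKL}, from which we take the dyadic levels in \eqref{eq:h} and the pointer model of Section~\ref{sec:magnitude}. Related constructions exploit a known bound on the decay of the kernel \cite{Lem,BJLP}. Tang and Lai \cite{TL} encode matrices with nested low-rank structure after a classical compression that takes time linear in $N$. Other approaches use repeated entries \cite{SCC} or the symbol of a pseudo-differential operator \cite{LNY}. The quantum walk of Childs \cite{Childs} reaches the norm of the entrywise absolute value of a Hermitian matrix, but its states are built from the Perron vector of that absolute value. None of the oracles used here provides this vector.

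\section{Details of block-encodings}\label{app:ports}

We use products and linear combinations of block-encodings, and the following consequence of \cite[Theorem 41]{GSLW}.

\begin{lemma}[Inversion \cite{GSLW}]\label{lem:inv}
Let $U$ be a $(\beta,a,0)$-block-encoding of an invertible matrix $Z$, with $\|Z^{-1}\|\leq\kappa$ and $\beta\kappa\geq2$. For $0<\delta\leq1/2$, there is a $(2\kappa,a+O(1),2\kappa\delta)$-block-encoding of $Z^{-1}$ that uses $U$ and $U^\dagger$ a total of $O(\beta\kappa\log(\beta\kappa/\delta))$ times. Each use is accompanied by $O(a)$ gates, which depend only on $a$, $\beta\kappa$ and $\delta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ports}]
Rescale so that $\alpha=1$.

\paragraph{The port space.} We work in the space with one basis vector for each port. Define an isometry $T$ from $\operatorname{span}\{\ket\rr,\ket\cc\}\otimes\mathbb C^N$ into this space by
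\begin{equation*}
T\ket{\rr,x}=\sum_\lambda\sqrt{\pi_\rr(\lambda)}\ket{\rr,x,\lambda},\qquad
T\ket{\cc,y}=\sum_\lambda\sqrt{\pi_\cc(\lambda)}\ket{\cc,y,\lambda}.
\end{equation*}
Let $\Pi=TT^\dagger$ and $\Pi^\perp=I-\Pi$. Write $\lambda_{xy}$ and $\mu_{xy}$ for the labels of the row port and column port assigned to $(x,y)$, and set
\begin{equation*}
D=\sum_{(x,y)\in E}d_{xy}\ket{\rr,x,\lambda_{xy}}\bra{\cc,y,\mu_{xy}},\qquad d_{xy}=\frac{A_{xy}}{\sqrt{p_{xy}q_{xy}}}.
\end{equation*}
Then $T^\dagger DT=\hat A$, where $\hat A=\ket\rr\bra\cc\otimes A$. Since $\hat A^2=0$, the inverse of $I-\hat A$ is $I+\hat A$, which has norm at most $2$.

We have $DT\ket{\rr,x}=0$ and $DT\ket{\cc,y}=\sum_xA_{xy}\,p_{xy}^{-1/2}\ket{\rr,x,\lambda_{xy}}$. No port is assigned twice, so these vectors have disjoint supports for different $y$. Hence $\|DT\|^2$ equals the first maximum in \eqref{eq:moments}. In the same way, $\|D^\dagger T\|^2$ equals the second. Also, $D$ has at most one nonzero entry in each line, so $\|D\|=\max|d_{xy}|$. The hypotheses therefore read
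\begin{equation}
\|DT\|\leq M,\qquad\|T^\dagger D\|\leq M,\qquad\|D\|\leq M^2 .
\label{eq:three}
\end{equation}

\paragraph{An enlarged matrix.} Let $X=(I+D^\dagger D/M^2)^{-1/2}$ and $Y=DX/M$, and define
\begin{equation*}
Z=\Big(\Pi^\perp+\frac1M\Pi(I-D)\Big)X=\Pi^\perp X+\frac1M\Pi X-\Pi Y .
\end{equation*}
The matrix $X$ is diagonal. Its entry is $M/\sqrt{M^2+|d_{xy}|^2}$ at the column port assigned to $(x,y)$, and $1$ at all other ports. Similarly $Y=SY_0$, where $Y_0$ is diagonal with entry $d_{xy}/\sqrt{M^2+|d_{xy}|^2}$ at that column port and $0$ at all other ports, and $S$ is the permutation that exchanges partners and fixes unassigned ports.

Both diagonal matrices are contractions, whether or not \eqref{eq:three} holds. Each is block-encoded with normalization $1$ by a port query, a controlled rotation and a second query to uncompute. The involution $S$ is implemented in place by writing the partner into a fresh register, swapping the two registers, and erasing the old port as the partner of the new one. The projectors $\Pi$ and $\Pi^\perp$ need only the preparation of the weight states. So $Z$ has a block-encoding with normalization $3$ that uses $O(1)$ port queries. For now we treat the rotations and preparations as exact.

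\paragraph{Its inverse.} Given a vector $f$, put
\begin{equation*}
f_\perp=\Pi^\perp f,\qquad \psi=(I+\hat A)\big(MT^\dagger f+T^\dagger Df_\perp\big),\qquad g=X^{-1}(T\psi+f_\perp).
\end{equation*}
Using $T^\dagger f_\perp=0$, we find
\begin{equation*}
Zg=f_\perp+\frac1MT\Big((I-\hat A)\psi-T^\dagger Df_\perp\Big)=f_\perp+TT^\dagger f=f .
\end{equation*}
Thus the square matrix $Z$ is invertible, and $g=Z^{-1}f$. By \eqref{eq:three},
\begin{equation*}
\|\psi\|\leq2M\big(\|T^\dagger f\|+\|f_\perp\|\big)\leq2\sqrt2\,M\|f\| .
\end{equation*}
Every vector $\phi$ satisfies $\|X^{-1}\phi\|^2=\|\phi\|^2+\|D\phi\|^2/M^2$. With \eqref{eq:three}, this gives $\|X^{-1}T\psi\|\leq\sqrt2\,\|\psi\|$ and $\|X^{-1}f_\perp\|\leq\sqrt{1+M^2}\,\|f\|$. Hence
\begin{equation*}
\|Z^{-1}\|\leq4M+\sqrt2\,M\leq6M .
\end{equation*}
Taking $f$ in the range of $T$, so that $f_\perp=0$, also shows that
\begin{equation}
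T^\dagger XZ^{-1}T=M(I+\hat A).
\label{eq:recover}
\end{equation}

\paragraph{Recovering $A$.} Apply Lemma~\ref{lem:inv} with $\beta=3$, $\kappa=6M$ and $\delta=\eps/24$. With $O(M\log(M/\eps))$ port queries, this encodes $Z^{-1}$ with normalization $12M$ and error $M\eps/2$. By \eqref{eq:recover}, composing it with $T$, $X$ and $T^\dagger$ encodes $I+\hat A$ with normalization $12$ and error $\eps/2$. The $(\rr,\cc)$ block of $I+\hat A$ is $A$, and it is selected by treating that qubit as one more ancilla. Finally, implementing each rotation and preparation to precision $\poly(\eps/M)$ adds at most $\eps/2$ to the error.
\end{proof}

\section{Details of the lower bounds}\label{app:lower}

We use the optimality of Grover search \cite{BBBV,Zalka} in the following form. If one of $n$ items is marked, an algorithm making $Q$ queries outputs it with probability $O((Q+1)^2/n)$, on average over the marked item.

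\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(a) Let $z\in\{0,\dots,s-2\}$ be the marked item, and take $A=\alpha\ket z\bra0$. Present column $0$ as the singletons $\{0\},\dots,\{s-2\}$ followed by one interval of zeros. Present every other line as a single piece with peak $0$. The piece oracle does not depend on $z$, and an entry query costs $O(1)$ search queries. Applying the block-encoding to $\ket0$ and measuring returns $z$ with probability at least $(3/(4C))^2$. Hence $C(Q+1)=\Omega(\sqrt s)$.

(b) We may assume that $N$ is large. Let $n=\lfloor\sqrt N\rfloor-1$, and let $z\in\{1,\dots,n\}$ be the marked item. Take a set $R$ of $n$ vertices, followed by $n$ groups
\begin{equation*}
G_j=\{e_j\}\cup\{(v,j):v\in R\},\qquad 1\leq j\leq n .
\end{equation*}
These are $n^2+2n\leq N$ vertices, and the remaining ones are isolated. Join every $v\in R$ to $e_z$, and to $(v,j)$ for each $j\neq z$. Let $A$ be the adjacency matrix, with all lists in increasing order.

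Every $v\in R$ has degree $n$, and its $j$-th neighbor lies in $G_j$. This neighbor, and the entire row of any vertex of $G_j$, are determined by whether $j=z$. Entry, pointer, inverse pointer and length queries therefore cost $O(1)$ search queries each.

The graph is bipartite with $R$ as one side, and the restriction of $A^2$ to $R$ is $(n-1)I+\mathbf 1\mathbf 1^{\mathsf T}$. Thus $\|A\|=\sqrt{2n-1}$, and we may take $\alpha$ to be an integer between $\sqrt{2n-1}$ and $2\sqrt n$. If $\ket R$ is the uniform state on $R$, then $\bra{e_z}A\ket R=\sqrt n\geq\alpha/2$. Applying the block-encoding to $\ket R$ and measuring returns $e_z$ with probability at least $1/(4C)^2$. Hence $C(Q+1)=\Omega(\sqrt n)=\Omega(N^{1/4})$.
\end{proof}

\begin{remark}
Proposition 4.5 of \cite{NKL} also requires all entries to be at least $1/N$. Part (b) survives this requirement. Replacing each zero by $2/N$ changes the matrix by at most $2$ in norm. A row indexed by $R$ then has exactly $n$ new entries in every group, so the pointers for the additional level still cost $O(1)$ search queries.
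\end{remark}

\end{document}
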